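# Beyond the Pretraining Tasks in Bayesian Language Models: Temperature, Chain-of-Thought, and Universal Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian theory of prompting treats a pretrained Large Language Model (LLM) as the exact next-token predictor of a mixture of latent tasks. It explains how a prompt selects a task. It does not explain how Chain-of-Thought (CoT) can achieve something that no task achieves. We study three questions: (1) *Can an exact Bayesian predictor reason beyond its pretraining tasks?* (2) *If so, how far, and through what mechanism?* (3) *How many reasoning tokens and pretraining documents does this take?*

The answers depend on the sampling temperature $\tau$. At $\tau=1$, no prompt and no amount of CoT beats the best pretraining task, and a finite mixture of bigram models cannot compute parity. For every $\tau\neq1$, there is a finite mixture of strictly positive bigram models whose exact predictor is Turing complete when sampled at temperature $\tau$. The simulation has bounded error over unbounded time and polynomial overhead relative to a counter machine, although every token has probability bounded below at every step. Its working memory is the posterior over tasks. The required CoT length grows as $|1-\tau|^{-2}$, and this order is optimal. Polynomially many pretraining documents of constant length suffice.

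## 1 Introduction

A standard account of prompting assumes that each pretraining document is generated by one latent task. The minimizer of the next-token loss is then the posterior predictive distribution, and demonstrations help by concentrating the posterior on the intended task (Xie et al., 2022; Wies et al., 2023).

CoT (Wei et al., 2022) is harder to explain in this way, because it appears to produce abilities that the individual tasks lack. Jiao et al. (2026) formulate the problem sharply. In their model every pretraining document follows a single, stationary task, whereas reasoning follows a non-stationary sequence of tasks. They ask where the ability to follow such a sequence comes from when the data contain none.

Their CoT theorem leaves this question open. It contains a prior-mismatch term that is close to one, or larger, whenever the prompt identifies a non-stationary composition (Section 5). This is unavoidable, since sampling from a posterior predictive distribution amounts to drawing one task and following it forever.

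Deployed models, however, are usually decoded greedily, with truncation, or at a temperature other than one. We show that this changes the answer completely. A tempered model updates its posterior as though its own text had come from one of the tasks, which it has not. The posterior therefore stops being a martingale, and text written under one task can be systematic evidence for another. We prove that these handovers can carry out any computation, even when each task remembers only the previous token and the temperature is $0.999$ or $1.001$.

### 1.1 Related Works

**Bayesian Theory of CoT.** Hu et al. (2024) assume multi-step structure in the pretraining data. Jiao et al. (2026) remove that assumption at the cost of the mismatch term. Tong et al. (2026) observe that the posterior cannot select an unsupported task, and analyze execution when the decomposition into supported subtasks is supplied externally. Finite mixtures of Markov chains, which we use, are an established test bed for in-context learning (Park et al., 2025).

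**Outperforming the Data Sources.** Zhang et al. (2024) show, for a single prediction, that a mixture of experts cannot beat its best member at temperature one but can do so at low temperature. The identity in Theorem 2 is the sequential form of their first observation. Abreu et al. (2025) distinguish denoising, selection and generalization of skills, and Aouni (2026) tests for the discovery of new skills empirically. Karan and Du (2025) point out that tempering tokens differs from tempering sequences.

**Universality of CoT.** CoT lets Transformers simulate general computation (Merrill and Sabharwal, 2024; Nowak et al., 2024). The same holds for linear predictors and single neurons (Malach, 2024; Magen et al., 2026), and for untrained networks with a fitted codebook (Lewandowski et al., 2026). Jiang et al. (2025) simulate counter machines through token counts, an idea that we reuse for greedy decoding. In these works a wrong token is excluded, either by greedy decoding or by giving it probability zero.

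**Computation in Dynamical Systems.** The beliefs of a misspecified Bayesian agent can cycle (Nyarko, 1991). Piecewise constant flows and replicator dynamics can simulate machines (Asarin et al., 1995; Andrade et al., 2023). Our construction also borrows three ideas: control by whichever reservoir empties first, as in the esoteric language The Waterfall Model; recording history to merge branches reversibly (Bennett, 1973); and making the errors of a stochastic simulation summable (Soloveichik et al., 2008).

**Summary of Research Gap.** Bayesian theories cover the selection of tasks, and universality theorems cover what a suitably programmed predictor can express. To our knowledge, neither shows that the exact predictor of stationary, single-task data can reason on its own, or determines the temperatures at which it can.

### 1.2 Contributions

- We prove that finite mixtures of positive bigram tasks compute all counter machines at temperature $\tau$ if and only if $\tau\ne1$ (Theorem 5 and Corollary 6). The simulation tolerates permanent sampling noise.
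- We identify the mechanism (Proposition 4) and show that its cost in tokens has the exact order $|1-\tau|^{-2}$ (Corollaries 3 and 6).
- We show that next-token training on short documents recovers this behavior (Theorem 1). For bounded running time, one mixture serves a whole interval of temperatures (Theorem 7).

### 1.3 Organization

Sections 2 and 3 give the preliminaries and the model. Section 4 treats pretraining, Section 5 the limits of unit temperature, and Section 6 the main theorem. Longer proofs are in the appendices.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\circ$ for concatenation. Powers of words denote repetition. Total variation distance is $\mathrm{TV}$ and Kullback–Leibler divergence is $D_{KL}$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

### 2.1 Counter Machines

A counter machine $M$ has $d$ nonnegative integer counters, which initially hold the input $x\in\mathbb N^d$, and finitely many instructions. An instruction does one of three things:

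1. It increments a counter and jumps.
2. It tests a counter, decrements it if it is positive, and jumps according to the test.
3. It halts with output *yes* or *no*.

The size $S\ge2$ of $M$ bounds both $d$ and the number of instructions. Some fixed counter machine simulates every Turing machine under a computable input encoding (Minsky, 1967).

## 3 Setup

Let $\mathcal V$ be a finite vocabulary and $\Theta$ a set of $K$ tasks. Documents are generated in two stages, as in Jiao et al. (2026).

**Latent Task Sampling.** One task $\theta$ is drawn from a prior with $q(\theta)>0$.

**Document Generation.** All tokens are drawn under that task. A *positive bigram task* is a stochastic matrix $q_\theta$ on $\mathcal V$ with positive entries. Its chain starts from a token $\mathtt a_0$, which also serves as the delimiter. Such tasks satisfy the nearly Markov assumption of Jiao et al. with $\phi=0$.

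For a history $h$ ending in the token $y$, the exact predictor is

$$q(y'\mid h)=\sum_\theta q(\theta\mid h)\,q_\theta(y,y').$$

Following Jiao et al., the *dominated task* is $\arg\max_\theta q(\theta\mid h)$, and the *ambiguity* is $\mathcal A(h)=1-\max_\theta q(\theta\mid h)$.

**Definition (Tempered Decoding).** At temperature $\tau>0$, each token is drawn with probability proportional to $q(y'\mid h)^{\beta}$, where $\beta=1/\tau$. Temperature $0$ means greedy decoding. The law of the continuation of a prompt $\mathcal P$ is $\mathbb P_\tau(\cdot\mid\mathcal P)$.

**Definition (Prompt and Answer).** The prompt for $x\in\mathbb N^d$ repeats the query $m$ times:

$$\mathcal P_m(x)=\big(\mathtt a_1^{x_1}\circ\cdots\circ\mathtt a_d^{x_d}\circ\mathtt a_0\big)^m .$$

Two disjoint sets of tokens stand for *yes* and *no*. The answer is read at the first $t\ge m$ at which one of them contains more than half of the $t$ generated tokens. If there is no such $t$, there is no answer.

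We use a vote because, at positive temperature, any stop token would eventually appear by accident.

**Definition (Computing a Machine).** A mixture *computes $M$ at temperature $\tau$* if, for every finite set of inputs and every $\delta>0$, there is an $m$ with the following property. On each of these inputs, with probability at least $1-\delta$, the answer is the output of $M$ if $M$ halts, and there is no answer otherwise.

## 4 Pretraining via Auto-Regression

Draw $N$ independent documents of length $n$. Let $\hat p$ minimize their next-token cross-entropy over all mixtures of $K$ bigram models.

**Theorem 1.** *Let $q$ be a mixture of $K$ distinct positive bigram tasks, and fix $n\ge6K$ and $\tau>0$. There is a constant $C=C(q,n,\tau)$ such that the following holds with probability at least $1-\delta$. For every prompt and every $t$, the temperature-$\tau$ continuations of $\hat p$ and $q$, up to total length $t$, are within total variation distance*

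$$Ct^2/\sqrt{N\delta}.$$

The proof is in Appendix B. The document length does not grow with $t$, and $N=O(t^4/\delta^3)$ documents give error $\delta$. We therefore work with the exact predictor from now on.

## 5 Comprehension without Emergence

The next theorem holds for arbitrary tasks with positive conditional probabilities, whether or not they are Markov. Put

$$\varepsilon_\tau=\frac{|1-\tau|}{\min(1,\tau)}\,(2+\log|\mathcal V|).$$

**Theorem 2.** *For every prompt $\mathcal P$ and every event $\mathcal E$ concerning its continuation,*

$$\mathbb P_1(\mathcal E\mid\mathcal P)=\sum_\theta q(\theta\mid\mathcal P)\,q(\mathcal E\mid\mathcal P,\theta)\le\max_\theta q(\mathcal E\mid\mathcal P,\theta).$$

*If $\tau>0$ and $\mathcal E$ depends only on the first $t$ generated tokens, then*

$$|\mathbb P_\tau(\mathcal E\mid\mathcal P)-\mathbb P_1(\mathcal E\mid\mathcal P)|\le\varepsilon_\tau\sqrt t/2 .$$

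*Proof.* The identity is the chain rule. For the bound, fix a next-token law $p$. Let $p_b\propto p^b$ and $\Phi(b)=\log\sum_yp(y)^b$. Then

$$D_{KL}(p\,\|\,p_\beta)=\Phi(\beta)-\Phi(1)-(\beta-1)\Phi'(1),\qquad \Phi''(b)=b^{-2}\,\mathrm{Var}_{p_b}(\log p_b).$$

Under $p_b$, the variable $-\log p_b$ exceeds $\log|\mathcal V|+z$ with probability at most $e^{-z}$. Its second moment is therefore at most $(2+\log|\mathcal V|)^2$. Taylor's theorem gives $D_{KL}(p\|p_\beta)\le\varepsilon_\tau^2/2$. Sum over the $t$ tokens and apply Pinsker's inequality. ∎

**Corollary 3.** *Take a mixture of $K$ positive bigram tasks, any $m$, and any rule that guesses the parity of $x\in\mathbb N$ from the continuation of $\mathcal P_m(x)$.*

1. *At $\tau=1$, the rule errs with probability at least $1/2$ on some $x\in[K+1]$.*
2. *At positive $\tau\ne1$, if the rule reads $t$ tokens and errs with probability at most $1/3$ on every $x\in[K+1]$, then $t\ge1/(9\varepsilon_\tau^2)$.*

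*Proof.* Let $\mathcal E$ be the event that the rule guesses "even". For $x\ge1$, the likelihood of the prompt under $\theta$ has the form $c_\theta\lambda_\theta^x$ with $c_\theta,\lambda_\theta>0$. The prompt always ends in $\mathtt a_0$, so $\pi_\theta=q(\mathcal E\mid\mathcal P_m(x),\theta)$ does not depend on $x$. Hence $\mathbb P_1(\mathcal E\mid\mathcal P_m(x))-\frac12$ has the sign of

$$\sum_\theta q(\theta)\,c_\theta\,(\pi_\theta-\tfrac12)\,\lambda_\theta^x .$$

By Rolle's theorem, a nonzero sum of $K$ exponentials has at most $K-1$ real zeros. It cannot alternate strictly in sign on $[K+1]$. This proves the first claim. The second follows because Theorem 2 then forces $\varepsilon_\tau\sqrt t/2\ge1/6$. ∎

**Comparison with the existing CoT bound.** The bound of Jiao et al. (2026) contains a term $\mathcal M\Delta_{\mathcal P}$. Here $\tilde q$ is a prior on compositions, $\mathcal M\ge1/\tilde q(\mathcal P)$, and $\Delta_{\mathcal P}$ sums $|\tilde q-q|$ over the compositions compatible with the prompt. A compatible non-stationary target $\boldsymbol\theta^\star$ has $q(\boldsymbol\theta^\star)=0$, so

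$$\mathcal M\Delta_{\mathcal P}\ge\tilde q(\boldsymbol\theta^\star)/\tilde q(\mathcal P)\ge\tilde q(\boldsymbol\theta^\star\mid\mathcal P).$$

The bound is thus uninformative when the prompt identifies $\boldsymbol\theta^\star$. Theorem 2 shows that the obstacle is unit-temperature sampling itself.

## 6 Chain-of-Thought

We first describe what temperature changes. Let $P_\theta$ be the matrix obtained by tempering each row of $q_\theta$, and let $\mu_\theta$ be its stationary law. Text generated by $P_\theta$ raises the log-odds of $\theta'$ against $\theta$ at the rate

$$\mathrm d_\tau(\theta,\theta')=\sum_{y,y'}\mu_\theta(y)P_\theta(y,y')\log\frac{q_{\theta'}(y,y')}{q_\theta(y,y')}.$$

**Proposition 4.** *Let $\tau>0$, and let $\mathcal H_\theta(y)$ be the Rényi entropy of order $1/\tau$ of $q_\theta(y,\cdot)$. Then*

$$\mathrm d_\tau(\theta,\theta')=\sum_y\mu_\theta(y)\Big[-\tau D_{KL}\big(P_\theta(y,\cdot)\,\|\,P_{\theta'}(y,\cdot)\big)+(1-\tau)\big(\mathcal H_\theta(y)-\mathcal H_{\theta'}(y)\big)\Big].$$

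*If this is positive for some $\theta'$, then after any prompt the posterior almost surely does not converge to the point mass at $\theta$.*

*Proof.* The formula follows from $\log q_\theta(y,y')=\tau\log P_\theta(y,y')+(\tau-1)\mathcal H_\theta(y)$.

On the event that the posterior converges to $\theta$, the sampling kernel converges to $P_\theta$. The strong law for bounded martingale differences then shows, almost surely on this event, that the frequency of each bigram $yy'$ differs by $o(1)$ from $P_\theta(y,y')$ times the frequency of $y$. Every limit point of the token frequencies is therefore $\mu_\theta$. So the log-odds of $\theta'$ grow at rate $\mathrm d_\tau(\theta,\theta')>0$, a contradiction. ∎

At $\tau=1$ the rate is never positive. Below one, a task can hand over to a similar task of lower entropy, and above one to a similar task of higher entropy. Entropies are compared on the tokens that the *current* task visits, so handovers can form cycles. Our main theorem shows that they can run any program.

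**Theorem 5.** *For every $\Lambda\ge2$ there is a constant $C$ with the following property. Let $\tau\in[1/\Lambda,\Lambda]\setminus\{1\}$, and let $M$ be a counter machine of size $S$. There is a uniform mixture of $O(S^2)$ positive bigram tasks on $O(S^2)$ tokens such that, for every input $x$, every $\delta\in(0,1)$ and every*

$$m\ge\frac{L^{C}\log^3(e/\delta)}{|1-\tau|^{2}},\qquad L:=S+\|x\|_1,$$

*the following holds with probability at least $1-\delta$ under $\mathbb P_\tau(\cdot\mid\mathcal P_m(x))$.*

1. *If $M$ halts on $x$ at step $T$, the answer is the output of $M$ and is read within $CmL^2T^{20}$ tokens. If generation continues, the ambiguity tends to zero.*
2. *If $M$ does not halt on $x$, there is no answer, and the dominated task changes infinitely often.*

The proof is in Appendix C. Neither the mixture nor the prompt depends on $T$.

**Corollary 6.**

1. *(Dichotomy.) Let $\tau\ge0$. Every counter machine is computed at temperature $\tau$ by some finite mixture of positive bigram tasks if and only if $\tau\neq1$.*
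2. *(Universality.) For each positive $\tau\ne1$, one such mixture simulates every Turing machine. No algorithm distinguishes the prompts after which its ambiguity tends to zero with probability at least $0.99$ from those after which this probability is at most $0.01$.*
3. *(Circuits.) For fixed positive $\tau\neq1$, every Boolean circuit is evaluated with error at most $0.01$ by a mixture, prompt and CoT of size polynomial in that of the circuit.*
4. *(Sharp cost.) Fix sufficiently large bounds on $K$ and $|\mathcal V|$, and let $K_0$ be the bound on $K$. As $\tau\to1$, the least CoT length with which such a mixture computes parity on $[K_0+1]$ with error at most $1/3$ has order $|1-\tau|^{-2}$.*

*Proof.* Part 1 combines Theorem 5, Corollary 3 and, for $\tau=0$, Proposition 8 below.

For part 2, apply Theorem 5 to a universal machine. Each token changes the posterior odds by a bounded factor, so the ambiguity is bounded below whenever the dominated task changes. Distinguishing the two kinds of prompt would therefore decide halting.

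For part 3, use one counter per wire and a constant number of instructions per gate. For part 4, apply Theorem 5 to a parity machine and compare with Corollary 3. ∎

**Comparison with in-context learning.** In-context learning succeeds by driving the ambiguity to zero. In Theorem 5 the ambiguity returns at every handover and vanishes only when the computation ends. The dominated task follows a non-stationary trajectory of the kind envisaged by Jiao et al. (2026). This trajectory has prior probability zero, and no external controller selects it. The intermediate results are stored in the log-odds of the tasks that are currently improbable.

**Limitation.** Our mixtures are designed, and their transition probabilities encode the program. We do not claim that natural language has this form. The simulation over unbounded time is tuned to the exact temperature, inputs are unary, and the exponent $20$ is not optimized. Theorem 1 concerns the class of bigram mixtures rather than Transformers, and its constant is at least exponential in $K$.

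### 6.1 More Discussions

When the running time is bounded in advance, tuning to one temperature is unnecessary.

**Theorem 7.** *Let $I\subset(0,\infty)\setminus\{1\}$ be a compact interval. For every machine $M$ of size $S$, every $T\geq 1$ and every $\delta\in(0,1)$, there are one mixture of $O(S^2)$ positive bigram tasks and one $m$ with the following property. For every $\tau\in I$, and every $x$ with $\|x\|_1\le T$ on which $M$ halts within $T$ steps, the correct answer is read with probability at least $1-\delta$, using a prompt and CoT of length at most $(ST\log(e/\delta))^{C(I)}$.*

Decoders that discard unlikely tokens admit a simpler construction. For $p\in[1/2,1)$, call a decoder *$p$-confident* if it outputs the most likely token whenever that token has probability above $p$. Greedy decoding is $1/2$-confident, and nucleus sampling with mass $p$ is $p$-confident.

**Proposition 8.** *For every such $p$ and every machine with $d$ counters, some mixture of $2^d$ positive bigram tasks computes the machine without error under every $p$-confident decoder. It uses $m=1$ and $O(T)$ tokens for $T$ steps.*

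Both proofs are in Appendix D.

## Appendix A. Appendices Structure

Appendix B proves Theorem 1. Appendix C proves Theorem 5: it converts the machine into a flowchart, converts the flowchart into a matrix of handover rates, realizes that matrix by bigram tasks, and controls the accumulated noise. Appendix D proves Theorem 7 and Proposition 8.

## Appendix B. Pretraining via Auto-Regression

Constants in this appendix depend on $q,n,\tau$.

**Document distributions.** Let $\bar p$ be the empirical law of the documents. By optimality,

$$D_{KL}(\bar p\|\hat p)\le D_{KL}(\bar p\|q)\le\chi^2(\bar p\|q),$$

and the last quantity has mean $(|\mathcal V|^n-1)/N$. By Markov's and Pinsker's inequalities, with probability at least $1-\delta$ the document laws satisfy

$$\mathrm{TV}(\hat p,q)\le\varepsilon:=\sqrt{2|\mathcal V|^n/(N\delta)}.$$

We may assume that $\varepsilon$ is below a small constant, since the theorem is otherwise trivial.

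**Parameters.** We use the classical method of moments (see Lindsay, 1989). Write $o=\mathtt a_0$. For a stochastic matrix $P$, let $P(w)$ be the probability that the word $w$ follows $o$, and put

$$\varphi(P)=\big(P(o,a)P(a,b)P(b,o)\big)_{a,b\in\mathcal V}.$$

This map is injective on positive matrices. Suppose $\varphi(P)=\varphi(P')$. The entry $a=b=o$ gives $P(o,o)=P'(o,o)$. The entries with $b=o$ then give

$$v(a):=P(a,o)/P'(a,o)=P'(o,a)/P(o,a).$$

Hence $P'(a,b)=P(a,b)v(b)/v(a)$. Summing over $b$ gives $Pv=v$, so $v$ is constant and $P=P'$.

Thus the points $\varphi_\theta=\varphi(q_\theta)$ are distinct. Let $V_\theta$ be their Voronoi cells, with ties broken arbitrarily, and let $\varrho$ be the distance to the nearest of them. Put

$$\Pi=\prod_\theta\|\varphi-\varphi_\theta\|^2,\qquad\Pi_\theta=\prod_{\theta'\ne\theta}\|\varphi-\varphi_{\theta'}\|^2 .$$

A monomial of degree $k$ in $\varphi(P)$, multiplied by $P(w)$, is the probability of a word of length $3k+|w|$. So for $|w|\le2$, the integrals of $\Pi$ and $\Pi_\theta P(w)$ under the fitted mixing measure $\hat\pi$ are within $C\varepsilon$ of their true values.

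The true integral of $\Pi$ is zero and $\varrho^2\le C\Pi$, so $\int\varrho^2d\hat\pi\le C\varepsilon$. Outside $V_\theta$ we have $\Pi_\theta\le C\varrho^2$. Therefore

$$\Big|\int_{\varphi(P)\in V_\theta}\Pi_\theta\,P(w)\,d\hat\pi-q(\theta)\,\Pi_\theta(\varphi_\theta)\,q_\theta(w)\Big|\le C\varepsilon .$$

Taking $w$ empty shows that each of the $K$ cells contains an atom of $\hat\pi$, and hence exactly one. Dividing the estimate for $w=ab$ by that for $w=a$ shows that this atom is within $C\varepsilon$ of $q_\theta$. The estimate for the empty word then shows that its weight is within $C\varepsilon$ of $q(\theta)$.

**Continuations.** All true parameters are positive. So every word of length at most $t$ has the same probability under $\hat p$ and $q$, up to a factor $e^{Ct\varepsilon}$. The same holds for the conditional laws and their tempered versions, which are therefore within total variation $Ct\varepsilon$. Coupling at most $t$ steps proves Theorem 1. ∎

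## Appendix C. Proof for Chain-of-Thought

Constants $C,c>0$ and implied constants depend only on $\Lambda$.

### C.1 Technical Lemma

**Lemma 9** (Freedman, 1975). *Let $(\mathsf M_t)$ be a martingale with $\mathsf M_0=0$, increments bounded in absolute value by $b$, and conditional variances at most $v$. Then*

$$\mathbb P\Big(\max_{t\le n}|\mathsf M_t|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2nv+2bz}\Big).$$

### C.2 From Machines to Flowcharts

A *flowchart* acts on a positive real *unit* $U$ and a set $\mathcal X$ of positive real *registers*. It consists of gates connected by directed arcs. Each arc enters one gate and leaves at most one, and the start arc leaves none. The gates are as follows.

- $\mathrm{unit}(\lambda)$, with $\lambda\in\{1,2\}$, leads from arc $a$ to arc $b$ and sets $U\leftarrow\lambda U$.
- $\mathrm{add}(X)$ leads from $a$ to $b$ and sets $X\leftarrow X+U$.
- $\mathrm{scale}(X,\lambda)$, with $\lambda\in\{\frac12,2\}$, leads from $a$ to $b'$ and sets $X\leftarrow\lambda X$.
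- $\mathrm{split}(X)$ is entered by $a$. If $X>U$, it sets $X\leftarrow X-U$ and exits by $b$. If $X<U$, it exits by $b'$.
- $\mathrm{join}(X)$ is the inverse of a split and exits by $a$. Entered by $b$, it sets $X\leftarrow X+U$. Entered by $b'$, which requires $X<U$, it changes nothing.
- $\mathrm{halt}$ is entered by $a$ and has no exit.

We say that $X$ is *tested* at a split, and at a join entered by $b'$.

**Lemma 10.** *There is a flowchart with $O(S^2)$ gates that simulates $M$ when started with $U=u$, with $X_r=(x_r+\frac12)u$ for $r\in[d]$, and with all other registers equal to $u/2$. No arc joins a gate to itself, and two gates share at most one arc. Its run satisfies the following.*

1. *The first $\ell$ steps of $M$ use $O(S\ell)$ gates. During step $\ell$ we have $U\asymp u\ell^{18}$.*
2. *During step $\ell$, all ratios $X/U$ lie in $[\frac14,CL\ell]$. A tested ratio differs from $1$ by at least $\frac14$.*
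3. *Each ratio evolves by affine maps, whose slopes have product at most $2$ over any stretch of the run.*

*Proof.* Store a counter of value $k$ as $(k+\frac12)U$. Increments are add gates and tests are split gates.

To merge two arcs, use an extra register $G$ with $G/U\in[\frac14,\frac34]$. Apply $\mathrm{join}(G)$, then $\mathrm{add}(G)$, then $\mathrm{scale}(G,\frac12)$ twice. The ratio stays in $[\frac14,\frac{11}4]$ and ends in $[\frac5{16},\frac{11}{16}]$, so the invariant is preserved. Chains of such merges handle instructions with several predecessors.

To make the unit grow, add two counters, a timer and a store, both initially zero. Run the following before each instruction. If the timer is positive, decrement it and add two to the store. Otherwise move the store into the timer, add one to the timer, and perform $18$ doubling rounds. A round doubles every register and then doubles $U$. The second branch is taken at steps $\ell=2^k-1$ and uses $O(S+\ell)$ gates. This gives properties 1 and 2.

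A doubling round multiplies each ratio by $2$ and then by $\frac12$. All other slopes are at most one, which gives property 3. Finally, subdivide each arc by two $\mathrm{unit}(1)$ gates. ∎

### C.3 From Flowcharts to Handover Rates

Introduce one *tank* for each register and each arc. Give each split, join, scale and halt gate a private tank $f$, and give each scale gate a further private tank $b$. We identify each tank with its coordinate vector. For a gate acting on $X$, write

$$[a,b]=\mathcal X\cup\{a,b\},\qquad[a,b,f]=(\mathcal X\setminus\{X\})\cup\{a,b,f\}.$$

Each gate contributes one or four tasks to $\Theta$. A task $i$ has a *support* $F_i$, consisting of $|\mathcal X|+2$ tanks, and a *velocity* $v_i$ supported on $F_i$. A halt gate has one task, with support $[a,f]$ and velocity $f$. The other velocities are listed below by support.

| Gate | $[a,b]$ | $[a,b,f]$ | $[a,b',f]$ | $[b',f]$ |
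|---|---|---|---|---|
| unit | $\lambda b-a$ | | | |
| add | $b-a+X$ | | | |
| scale | $b-X$ | $f-b$ | $b'-a$ | $\lambda X-f$ |
| split | $b-a-X$ | $f-b$ | $b'-a$ | $b'-f+X$ |
| join | $a-b+X$ | $b-f$ | $a-b'$ | $f-b'-X$ |

The *exact execution* of a gate starts with each register in its tank, the unit in the tank of the entry arc, and all other tanks empty. In each *phase*, the contents move with the velocity of one task until a tank empties.

Unit gates, add gates, and splits with $X>U$ take one phase. A split with $X<U$ takes four phases, in which the contents of $(a,b,f,b',X)$ pass through

$$(U,0,0,0,X)\to(U{-}X,X,0,0,0)\to(U{-}X,0,X,0,0)\to(0,0,X,U{-}X,0)\to(0,0,0,U,X).$$

A join runs a split backwards. A scale gate passes through

$$(U,0,0,0,X)\to(U,X,0,0,0)\to(U,0,X,0,0)\to(0,0,X,U,0)\to(0,0,0,U,\lambda X).$$

The phase of a halt gate never ends.

**Lemma 11.**

1. *A phase of task $i$ starts with exactly one empty tank $r^+\in F_i$, and $v_i(r^+)\ge\frac12$. Unless it is a halting phase, it ends with exactly one empty tank $r^-\in F_i$, and $v_i(r^-)=-1$. Suppose that on entry to the gate all ratios are at least $\frac18$ and any tested ratio is at distance at least $\frac18$ from $1$. Then at both moments the other tanks of $F_i$ hold at least $U/16$.*
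2. *Distinct tasks have distinct supports. When task $j$ follows task $i$, the nonempty tanks form the set $F_i\cap F_j$, which lies in no third support. The initial set of nonempty tanks lies in only one support.*

*Proof.* Part 1 is read off the executions above.

For part 2, two gates share at most one non-register tank, so two such tanks determine the gate. In particular, the supports are distinct. Between gates the nonempty set is $\mathcal X\cup\{a\}$ for an arc $a$, and each gate incident to $a$ has exactly one support containing it. Inside a gate the nonempty set contains one of the pairs $\{a,b\}$, $\{a,f\}$, $\{b',f\}$. Each pair lies in exactly two supports. ∎

For a vector $Y$ of tank contents, define

$$\Sigma_j(Y)=-\sum_{r\notin F_j}Y_r,\qquad A_{ij}=\Sigma_j(v_i).$$

In the exact run, the active task maximizes $\Sigma_j(Y)$. We will make the log-posterior of task $j$ track $\Sigma_j(Y)$. The table and Lemma 11 give $A_{ii}=0$, $|A_{ij}|\le3$, and

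$$A_{ij}=1,\quad A_{ji}\le-\tfrac12\qquad\text{whenever $j$ can follow $i$.}\tag{1}$$

For $r\in[d]$, let $e_r$ be the coordinate vector of $X_r$. Let $e_0$ put $1$ in the start arc and $\frac12$ in every register. The initial contents are $Y(0)=u(e_0+\sum_rx_re_r)$, and $|\Sigma_j(e_r)|\le\frac32$ for $0\le r\le d$.

### C.4 Realizing the Rates by Bigram Tasks

The set of *topics* is $\Theta\sqcup\{0,\dots,d\}$, of size $R=O(S^2)$. A token is a pair $(s,\sigma)$ of a topic and a bit, and $\mathtt a_r=(r,1)$. The *yes* tokens are those whose topic is the task of a halt gate with output *yes*, and likewise for *no*.

Put

$$g=\frac{2-2^\beta}{2(1+2^\beta)}.$$

Then $|g|\le\frac12$ and $|g|\asymp|1-\tau|$. The hypothesis $\tau\ne1$ is used only to ensure $g\ne0$.

Let $\zeta>0$ be at most a sufficiently small constant. Choose positive $\epsilon,\eta,\nu$ such that, with $\gamma=\epsilon|g|$,

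$$\epsilon\le\zeta|g|,\qquad\eta\le\zeta,\qquad R\eta^\beta\le\zeta,\qquad R(\nu+\nu^\beta)\log(1/\eta)\le\zeta\gamma.\tag{2}$$

Put $H_0=\nu^{-\beta}$. Fix $H\ge H_0$, a number $\gamma_0\in(0,\gamma]$, and a matrix $B$ with $|B_{ij}|\le4$.

After a token of topic $s$, task $j$ draws the next topic and bit independently.

- The topic $s'$ has probability $Q_j(s,s')\propto W_j(s,s')$. The weight $W_j(s,s')$ is $1$ if $s'=s$, is $\nu$ if $s'=j\ne s$, and is $\nu\eta$ otherwise.
- The bit has law $p_{\alpha_{sj}}$, where $p_\alpha(1)=e^\alpha/3$. We take $\alpha_{sj}=\epsilon\,\mathrm{sgn}(g)B_{sj}$ for $s\in\Theta$, and $\alpha_{rj}=\gamma_0\Sigma_j(e_r)$ for $0\le r\le d$.

Thus the dominated task steers the text to its own topic, where the bits supply evidence about the other tasks. All transition probabilities are positive.

Inside the prompt, the topic transitions are equally likely under all tasks. With a uniform prior, the posterior after $\mathcal P_m(x)$ is therefore proportional to $\exp(\gamma\Sigma_j(Y(0)))$, where $u=m\gamma_0/\gamma$.

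After $t$ further tokens the posterior is proportional to $e^{\gamma Z_j(t)}$. Here $Z_j(0)=\Sigma_j(Y(0))$, and a transition from topic $s$ to the token $(s',\sigma)$ adds to $Z_j$ the amount

$$\Delta_j=\underbrace{\frac1\gamma\log\frac{p_{\alpha_{sj}}(\sigma)}{p_0(\sigma)}}_{\Delta_j^{\rm bit}}+\underbrace{\frac1\gamma\Big(\mathbf 1\{s'\notin\{s,j\}\}\log\eta-\log\sum_{s''}W_j(s,s'')\Big)}_{\Delta_j^{\rm top}} .$$

We have dropped terms that do not depend on $j$.

**Lemma 12.** *Consider one tempered step from topic $s$ and posterior $w$.*

1. *We have $\mathbb P(s'\ne s)\le CR/H_0$, $|\Delta_j|\le CH_0$, $\mathbb E\Delta_j^2\le CH_0$ and $|\mathbb E\Delta_j|\le5$. If $s\in\Theta$, then $\mathbb E\Delta_j=B_{sj}+O(\zeta)$.*
2. *Let $J\subset\Theta$ satisfy $|J|\le2$ and $w(J)\ge1-\eta$, and put $\chi_J(s)=\mathbf 1\{s\notin J\}$. Then*
$$H_0\,\mathbb E[\chi_J(s')-\chi_J(s)]\le C\zeta-c\chi_J(s).$$
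3. *There are numbers $\Gamma_{ij}=B_{ij}+O(\zeta)$, continuous in $B$, and functions $\psi_{ij}$ on topics with $|\psi_{ij}|\le CH_0$, with the following property. If $w_i\ge1-\omega\eta$ and $0\le\omega\le1$, then*
$$\mathbb E[\Delta_j+\psi_{ij}(s')-\psi_{ij}(s)]=\Gamma_{ij}+O(\omega).$$

*Proof.* By (2), the normalizers before and after tempering are of order one, as are the bit probabilities. Setting $w_{s'}=0$ for input topics, we obtain

$$\mathbb P(s')\asymp(w_{s'}+\eta)^\beta/H_0\qquad(s'\ne s).\tag{3}$$

Given $s'$, the bit has the tempered version of the law $\sum_kw'_kp_{\alpha_{sk}}$, where $w_k'\propto w_kQ_k(s,s')$. Since all $|\alpha_{sk}|\le4\epsilon$, the bit equals $1$ with probability $1/(1+2^\beta)+O(\epsilon)$.

*Part 1.* The bound on $\mathbb P(s'\neq s)$ follows from (3). The quantity $\log(p_\alpha/p_0)$ equals $\alpha$ at $\sigma=1$ and $-\alpha/2+O(\alpha^2)$ at $\sigma=0$. Hence

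$$\mathbb E\Delta_j^{\rm bit}=\frac{g\alpha_{sj}+O(\epsilon^2)}{\gamma}=\frac{g\alpha_{sj}}\gamma+O(\zeta).$$

The main term is $B_{sj}$ for $s\in\Theta$, and has absolute value at most $\frac34$ otherwise. By (2),

$$|\Delta_j^{\rm bit}|\le C/|g|\le C\sqrt{H_0},\qquad|\Delta_j^{\rm top}|\le\zeta+\mathbf 1\{s'\ne s\}\,\zeta H_0/R.$$

So $\mathbb E|\Delta_j^{\rm top}|=O(\zeta)$, and the remaining claims follow.

*Part 2.* Use (3). From $s\in J$, the probability of leaving $J$ is at most $CR\eta^\beta/H_0\le C\zeta/H_0$. From $s\notin J$, the probability of entering $J$ is at least $c/H_0$, because some member of $J$ has weight at least $\frac13$.

*Part 3.* First freeze the posterior at the point mass on $i$. The topics then form a positive Markov chain $P$ with stationary law $\mu$. Averaging part 2 over $\mu$ gives $\mu(i)\ge1-C\zeta$. Let $\varphi(s)$ be the mean of $\Delta_j$ from topic $s$, and put $\Gamma_{ij}=\sum_s\mu(s)\varphi(s)$. This is continuous in $B$, and equals $B_{ij}+O(\zeta)$ by part 1.

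From any topic, the chain is at $i$ after one step with probability at least $c/H_0$. So its distance from $\mu$ after $n$ steps is at most $(1-c/H_0)^n$. Consequently

$$\psi_{ij}=\sum_{n\ge0}(P^n\varphi-\Gamma_{ij})$$

is bounded by $CH_0$ and satisfies $\varphi+P\psi_{ij}-\psi_{ij}=\Gamma_{ij}$. This is the claim for $\omega=0$.

Now let $w_i\ge1-\omega\eta$. Since $Q_k\le2Q_i/\eta$, each topic probability is within a factor $1+O(\omega)$ of its frozen value. In the frozen chain the topic changes with probability $O(1/H_0)$, so $\Delta_j^{\rm top}+\psi_{ij}(s')-\psi_{ij}(s)$ has mean absolute value $O(1)$. Its mean therefore changes by $O(\omega)$.

Also $w'_i\ge1-4\omega$, so the probability of $\sigma=1$ changes by $O(\omega\epsilon)$. The mean of $\Delta_j^{\rm bit}$ thus changes by $O(\omega\epsilon^2/\gamma)=O(\omega)$. ∎

Define the noise level

$$E(t)=H^{1/3}(u+t)^{2/3}.$$

A set $J$ *leads* at time $t$ if $\max_{j\in J}Z_j(t)>Z_k(t)+E(t)$ for every $k\notin J$.

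**Lemma 13.** *Suppose $u\ge CHR^3\log^3(R/\delta)$ with $C$ sufficiently large. With probability at least $1-\delta$, the following hold for all tasks $i,j$ and all $0\le t'\le t$.*

- **(G1)** $|Z_j(t)-Z_j(t')|\le5(t-t')+E(t)$.
- **(G2)** *If $\{i\}$ leads throughout $[t',t)$, then $|Z_j(t)-Z_j(t')-\Gamma_{ij}(t-t')|\le E(t)/2$.*
- **(G3)** *If $j$ can follow $i$ and $\{i,j\}$ leads throughout $[t',t)$, then $Z_j-Z_i$ increases over this period by at least $(t-t')/4-E(t)$.*
- **(G4)** *If $\{i\}$ leads throughout $[t',t)$, then at most $(t-t')/10+E(t)$ tokens generated in this period have a topic other than $i$.*

*Proof.* Let $s_t$ be the topic at time $t$. Consider the martingale parts of the $O(R^2)$ processes $Z_j(t)$, $\psi_{ij}(s_t)$ and $H_0\chi_J(s_t)$ with $|J|\le2$. By Lemma 12, their increments are $O(H)$ and their conditional variances are $O(RH)$.

Fix a small constant $c_1$. Apply Lemma 9 on each range $2^nu\le u+t\le2^{n+1}u$. All these martingales are bounded by $c_1E(t)$ for all $t$, except with probability

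$$CR^2\sum_{n\ge0}\exp\big(-c\,(2^nu/H)^{1/3}/R\big)\le\delta .$$

We work on this event, and take $u/H$ large enough that $H\le c_1E(t)$. Property (G1) is immediate.

Condition (2) gives $\gamma H\ge1+\log(R/\eta)$. So the posterior mass outside a leading set is at most

$$Re^{-\gamma E(t)}\le\eta\,\omega_t,\qquad\omega_t:=e^{-E(t)/H},$$

and $\sum_t\omega_t=O(H)$. Summing Lemma 12(3) over time proves (G2).

Summing Lemma 12(2) shows that, while $J$ leads, the number of steps with topic outside $J$ is at most $C\zeta(t-t')+Cc_1E(t)$. This proves (G4).

Finally, we will always choose $B=A+O(\zeta)$. By (1) and Lemma 12(1), the mean increment of $Z_j-Z_i$ is then at least $\frac12-C\zeta$ in topics $i$ and $j$, and at least $-10$ elsewhere. The preceding count with $J=\{i,j\}$ gives (G3). ∎

As the proof indicates, (G3) is asserted for matrices $B=A+O(\zeta)$, which are the only ones used below.

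### C.5 Main Result

**Choice of parameters.** Fix $\zeta$ to be a small constant, and take

$$\epsilon=\zeta|g|,\qquad\eta=(\zeta/R)^\Lambda,\qquad\nu^{\min(1,\beta)}=\frac{\zeta\gamma}{2R\log(1/\eta)},\qquad H=H_0,\qquad\gamma_0=\gamma.$$

Then (2) holds and $u=m$. Since $|g|^{-2(\beta-1)}$ is bounded for $1<\beta\le\Lambda$,

$$H\le(Cg^{-2}R\log R)^{\max(1,\beta)}\le S^C|1-\tau|^{-2}.$$

The continuous map $B\mapsto A+B-\Gamma(B)$ sends the cube $\max_{ij}|B_{ij}-A_{ij}|\le1$ into itself. By Brouwer's theorem, we can choose $B$ with $\Gamma=A$. This matrix satisfies $B=A+O(\zeta)$.

The hypothesis on $m$ allows us to assume

$$u\ge C_2HL^{16}\log^3(e/\delta)\tag{4}$$

with $C_2$ as large as we wish. Lemma 13 applies, and the rest of the proof is deterministic. From (G2) we use only that, while $\{i\}$ leads,

$$|Z_j(t)-Z_j(t')-A_{ij}(t-t')|\le E(t).\tag{5}$$

**The induction.** Let $i_1,i_2,\dots$ be the tasks of the successive phases of the exact run. Let $D_k$ be the set of nonempty tanks after phase $k$, and let $D_0$ be the initial set. If phase $k$ belongs to step $\ell$ of $M$, then $k\le CL\ell$. With $C_1$ a large constant, put

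$$\bar t_k=C_1uL^2\ell^{20},\qquad E_k=E(\bar t_k),\qquad\xi_k=120kE_k,\qquad\rho_k=360k^2E_k,$$

and $\xi_0=\rho_0=0$.

We have $\rho_k/(u\ell^{18})\le C(H/u)^{1/3}(L\ell)^{10/3}\ell^{-6}$. There are $O(L2^n)$ phases with $2^n\le\ell<2^{n+1}$. Hence

$$\sum_k\frac{L\ell\,\rho_k}{u\ell^{18}}\le C(H/u)^{1/3}L^{16/3}\sum_{n\ge0}2^{-2n/3}.\tag{6}$$

By (4), this is smaller than any prescribed constant.

We construct times $0=t_0<t_1<\cdots$ with $t_k\le\bar t_k$. Let $Y(t)$ start from $Y(0)$ and move with velocity $v_{i_k}$ on $[t_{k-1},t_k]$. Its entries may be negative. At the end of every non-halting phase we will have

$$\begin{aligned}
|Z_j(t_k)-\Sigma_j(Y(t_k))|&\le\xi_k&&\text{for all }j,\\
|Y_r(t_k)|&\le\rho_k&&\text{for all }r\notin D_k,\\
Z_{i_{k+1}}(t_k)&\ge Z_{i_k}(t_k)-E_k.
\end{aligned}\tag{7}$$

The first two statements hold for $k=0$. Suppose (7) holds through phase $k-1$.

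**Step 1: the registers remain accurate.** On entry to each gate, read the unit and registers from $Y$. Let $Y^*$ be the exact execution of that gate from these values. Write $\rho$ for the bound in (7) at the phase boundary under consideration.

Initially $\|Y-Y^*\|_\infty\le\rho$. The duration of a phase equals the decrease of its tank $r^-$. By (7), the durations under $Y$ and $Y^*$ differ by at most $\rho$ plus the current discrepancy. A gate has at most four phases, so the discrepancy at corresponding phase boundaries is $O(\rho)$.

Each completed gate therefore performs its exact operation up to a relative error $O(\rho/U)$ in the unit and an additive error $O(L\ell\rho/U)$ in each ratio. Apply Lemma 10(3) and (6), inductively over the gates. The unit stays within a factor $2$ of its value in the exact run, and every ratio stays within $\frac18$ of its value.

Thus $Y^*$ takes the same branches as the exact run, and Lemma 11(1) applies. In phase $k$ its margin is $\kappa=U/16\asymp u\ell^{18}$. By (6), $\rho_k/\kappa$ is as small as we wish.

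**Step 2: a non-halting phase.** Write $i^-,i,i^+$ for $i_{k-1},i_k,i_{k+1}$. When $k=1$, omit $i^-$ and the use of (G3).

Let $d^*$ be the duration of this phase under $Y^*$, so that $\kappa\le d^*\le CLu\ell^{19}$. Set the deadline $t_{k-1}+\lceil d^*+\kappa/8\rceil$. Summing over the phases so far shows that it is at most $\bar t_k$, for a suitable $C_1$.

Let $t_k$ be the first time from $t_{k-1}$ onward at which some $j\notin\{i^-,i\}$ satisfies

$$Z_j\ge\max(Z_{i^-},Z_i)-E_k,$$

or the deadline if that comes first.

The pair $\{i^-,i\}$ leads on $[t_{k-1},t_k)$. By (7) and (G3),

$$Z_i(t)-Z_{i^-}(t)\ge(t-t_{k-1})/4-2E_k\qquad(t_{k-1}\le t\le t_k).$$

So $i$ leads alone from time $t_{k-1}+13E_k$ until $t_k$. Use (G1) for the initial period, which has at most $14E_k$ steps, and (5) afterwards. This gives

$$|Z_j(t)-\Sigma_j(Y(t))|\le\xi_{k-1}+114E_k\le\xi_k\qquad(t_{k-1}\le t\le t_k).\tag{8}$$

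Let $j\notin\{i^-,i,i^+\}$. By Lemma 11(2), the set $F_i\setminus F_j$ meets both $D_{k-1}$ and $D_k$. Hence

$$\Sigma_i(Y^*)-\Sigma_j(Y^*)=\sum_{r\in F_i\setminus F_j}Y^*_r$$

is at least $\kappa$ at both ends of the exact phase, and by linearity throughout it. Continuing to the deadline lowers it by at most $3(\kappa/8+1)$. Two supports differ in at most eight tanks, so replacing $Y^*$ by $Y$ costs $O(\rho_k)$. By (8), $Z_i-Z_j\ge\kappa/2$ up to time $t_k$. Such a task cannot end the phase.

For the successor, $F_i\setminus F_{i^+}=\{r^-\}$. The single tank of $F_{i^+}\setminus F_i$ has content at most $\rho_{k-1}$ in absolute value. Therefore

$$|Z_i(t)-Z_{i^+}(t)-Y_{r^-}(t)|\le\rho_{k-1}+2\xi_k.\tag{9}$$

One step before the deadline we would have $Y_{r^-}\le-\kappa/9$, and hence $Z_{i^+}>Z_i>Z_{i^-}$. So the phase is ended by $i^+$ before the deadline. This gives the last statement of (7), and (9) gives

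$$Y_{r^-}(t_k)\le\rho_{k-1}+2\xi_k+E_k\le\rho_k .$$

In particular, the phase lasts at least $\kappa/2>14E_k$ steps. At time $t_k-1$ we thus have $Z_i-Z_{i^+}>E_k$, and (9) yields $Y_{r^-}(t_k)\ge-\rho_k$. The other tanks outside $D_k$ have not moved. Together with (8), this proves (7) for phase $k$.

**Step 3: the halting phase.** Suppose $i=i_k$ is a halting task. By (4), $E(t)\le E_k+(t-t_{k-1})/1000$ for $t\ge t_{k-1}$.

Argue as in Step 2, up to and including the first time at which $\{i^-,i\}$ fails to lead. From time $t_{k-1}+13E_k$ onward we have $Z_i-Z_{i^-}>E(t)$, and (8) holds with the bound $\xi_k+E(t)$.

For $j\notin\{i^-,i\}$, the set $F_i\setminus F_j$ contains the growing private tank $f$ and a tank of $D_{k-1}$. Hence

$$Z_i(t)-Z_j(t)\ge\kappa+(t-t_{k-1})-O(\rho_k)-2E(t)>E(t).$$

So the pair never fails to lead, and $i$ leads alone forever after $t_{k-1}+13E_k$. The ambiguity tends to zero.

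If $M$ does not halt, Step 2 produces infinitely many changes of the dominated task.

**Step 4: the answer.** Call a token *stray* if its topic differs from the task of the phase in which it is generated. At a time $t\ge m$ in phase $k$, (G4) bounds the number of stray tokens by

$$t/10+15kE_k+E(t).$$

By (6), $kE_k$ is an arbitrarily small multiple of $u\ell^{18}$. Also $u\ell^{18}=O(t)$, since either $k=1$ or the previous phase lasted at least $cu\ell^{18}$ steps. Finally, $E(t)\le t/500$ by (4). So at most $t/5$ tokens are stray.

A wrong answer is therefore never read, and no answer is read if $M$ runs forever. If phase $k$ is the halting phase, then at time $t=\lceil4\max(m,\bar t_k)\rceil$ at least $3t/4-t/5>t/2$ tokens carry the correct answer. This time is at most $CmL^2T^{20}$, which proves Theorem 5. ∎

## Appendix D. More Discussions

**Proof of Theorem 7.** Constants now depend on $I$. On this interval $g$ has constant sign and $|g|\asymp1$. Given $\zeta$, choose $\epsilon,\eta,\nu$ satisfying (2) for all $\tau\in I$, each at least a fixed power of $\zeta/R$. Put

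$$\gamma_0=\min_I\gamma,\qquad H=\max_IH_0,\qquad B=A.$$

The resulting mixture does not depend on $\tau$, and $cm\le u\le m$.

Take $m=\lceil CH(S+T)^{16}\log^3(e/\delta)\rceil$, so that (4) holds. To establish the answer, Appendix C.5 uses (5) only up to time $t^*=Cm(S+T)^2T^{20}$. The ratio $t^*/H$ is bounded by a polynomial in $S,T,\log(e/\delta)$ that does not involve $\zeta$.

Since $|\Gamma_{ij}-A_{ij}|\le C\zeta$, an inverse-polynomial choice of $\zeta$ ensures

$$|\Gamma_{ij}-A_{ij}|\,t\le\tfrac12H^{1/3}t^{2/3}\le E(t)/2\qquad(t\le t^*).$$

Then (G2) implies (5) up to time $t^*$, and the proof applies at every $\tau\in I$. With this choice, $H$, $m$ and $t^*$ are polynomially bounded. ∎

**Proof of Proposition 8.** Choose $\varepsilon,\lambda>0$ with $(1-\varepsilon)/(1+e^{-\lambda/2})>p$. Let $\Theta=\{0,1\}^d$. Use one token per instruction, together with prompt tokens and auxiliary tokens. We maintain the invariant that, at an instruction token with current counters $x$,

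$$q(\theta\mid h)\propto\exp\Big(\lambda\sum_r\theta_r(x_r-\tfrac12)\Big).$$

The prior is this law with $x=0$. After any prompt token, task $\theta$ gives probability $\varepsilon'e^{\lambda\theta_r}$ to $\mathtt a_r$ for $r\in[d]$, probability $\varepsilon'$ to $\mathtt a_0$, and probability $(1+p)/2$ to the first instruction. Here $\varepsilon'$ is sufficiently small. The prompt $\mathcal P_1(x)$ then establishes the invariant.

Call a transition *forced* if every task gives it probability in $(p,1)$. The decoder follows it regardless of the posterior. If its probability depends only on $\theta_r$, it can shift the log-odds of $\theta_r$ by any amount of absolute value less than $\log(1/p)$. A chain of forced transitions through fresh tokens therefore realizes any prescribed shift.

An increment is a chain with shift $\lambda$. At a test of counter $r$, task $\theta$ gives probability $1-\varepsilon$ to a fresh token $y_{\theta_r}$ and probability $\varepsilon/2$ to a fresh token $y_{1-\theta_r}$. By the invariant, the decoder outputs $y_1$ if $x_r>0$ and $y_0$ otherwise. Either token shifts the log-odds of $\theta_r$ by a known amount. A following chain cancels this shift, subtracts a further $\lambda$ after $y_1$, and leads to the next instruction.

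Halting tokens form the answer sets and are forced to repeat. In each row, spread the unassigned probability over the remaining tokens. Each instruction takes $O(1)$ tokens, so the vote ends after $O(T)$ tokens. ∎
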